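\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\pr}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}
\newcommand{\suc}{\mathrm{success}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\DD}{\texttt{DD}}
\newcommand{\SCOMP}{\texttt{SCOMP}}
\newcommand{\SSS}{\texttt{SSS}}
\newcommand{\HEAVY}{\texttt{HEAVY}}

\begin{document}

\title{Group testing algorithms: higher rates and sharp thresholds for Bernoulli designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study exact recovery of $K=N^{1-\beta}$ defectives among $N$ items from noiseless Bernoulli group tests. The \DD\ algorithm of Aldridge, Baldassini and Johnson is optimal for $\beta\le 1/2$, but its rate stays at $0.531$ for larger $\beta$. We give a linear-time algorithm, \HEAVY, whose rate is higher for every $\beta>1/2$. It attains the Bernoulli capacity up to $\beta\approx0.555$, and rate $\ln 2\approx 0.693$ for $\beta\ge0.581$. We also find the exact rate of the greedy algorithm \SCOMP, which beats \DD\ precisely when $\beta>1/(e\ln^22)\approx0.766$. Finally, we determine the limiting optimal success probability in the critical window for $\beta<0.641$, $\beta\ne1/2$. An extra $eK\ln\ln K$ tests are needed once $\beta>1/2$, and \HEAVY\ attains the limit for $\beta<0.554$.
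\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{General introduction}

In group testing \cite{dorfman,survey}, an unknown set of $K$ defective items must be found among $N$ items. Each test examines a pool and reports whether the pool contains a defective. The simplest nonadaptive way to choose the pools is the Bernoulli design, which puts each item in each test independently with probability $p$. A detection algorithm is then judged by its rate, the number of bits about the defective set that it learns per test.

For $K=N^{1-\beta}$, Aldridge, Baldassini and Johnson \cite{abj} proved that their \DD\ algorithm and the exhaustive \SSS\ algorithm have maximum rates satisfying
\begin{equation}\label{eq:abj}
R^*_{\DD}(\beta)\ge\frac1{e\ln2}\min\Big\{1,\frac\beta{1-\beta}\Big\},
\qquad
R^*_{\SSS}(\beta)\le\frac1{e\ln2}\,\frac\beta{1-\beta}.
\end{equation}
These bounds meet when $\beta\le1/2$. The same paper introduced a greedy algorithm, \SCOMP, which did better than \DD\ in simulations but was left without a rate analysis.

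This raises three questions. Can a fast algorithm meet the upper bound in \eqref{eq:abj} beyond $\beta=1/2$? Does \SCOMP\ really have a higher rate than \DD? And when the upper bound gives the right rate, how many tests are needed beyond the leading term? This paper addresses all three.

\subsection{Paper outline}

Section \ref{sec:defs} fixes notation, and Section \ref{sec:algs} describes the algorithms. Our results, stated in Section \ref{sec:rates}, concern three of them.
\begin{description}
\item[Heavy items] (\HEAVY) is a new algorithm. To our knowledge, for every $\beta\in(1/2,1)$ its rate exceeds all rates previously proved for polynomial-time exact recovery with Bernoulli designs (Theorem \ref{thm:heavy}).
\item[Sequential \texttt{COMP}] (\SCOMP) has maximum rate exactly equal to the larger of $\beta\ln2$ and the \DD\ rate (Theorem \ref{thm:scomp}).
\item[Smallest satisfying set] (\SSS) has a success probability with a Gumbel limit, which no algorithm can exceed with any Bernoulli design (Theorem \ref{thm:window}).
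\end{description}
Appendix \ref{ap:error} bounds the error probabilities, Appendix \ref{ap:rates} deduces the theorems, and Appendix \ref{ap:facts} lists the standard facts that we use.

\subsection{Previous work}

Write $h$ for binary entropy in nats. Scarlett and Cevher \cite{sc16} and Aldridge \cite{aldcap} showed that the best rate of any algorithm with Bernoulli designs is
\begin{equation}\label{eq:cap}
C_{\rm B}(\beta)=\frac1{\ln2}\max_{\nu>0}\min\Big\{\frac{\beta}{1-\beta}\,\nu e^{-\nu},\ h(e^{-\nu})\Big\}.
\end{equation}
The decoder behind this result uses exhaustive search.

Less is known about fast algorithms. The bound \eqref{eq:abj} is tight for \DD\ \cite{sj}. Aldridge \cite{aldopt} showed that \SCOMP\ and linear programming do at least as well as \DD. Scarlett and Cevher \cite{sc18} analysed separate decoding of items, which goes back to Malyutov and Mateev \cite{mm}. Their rate for exact recovery is below $\beta\ln2$, and exceeds that of \DD\ only for $\beta>0.960$. They also showed that separate decoding reaches rate $\ln2$ for \emph{approximate} recovery, in which a number of errors equal to a small fraction of $K$ is allowed. We know of no polynomial-time algorithm that exceeds $\ln2$ even for that easier task. Coja-Oghlan \emph{et al.} \cite{lowdeg} give evidence of a computational barrier in sparse regimes.

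Other designs allow higher rates. With near-constant column weights, \DD\ achieves $\ln2\cdot\min\{1,\beta/(1-\beta)\}$ \cite{jas}, and Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick \cite{cghl20} proved that \SCOMP\ does no better. Theorem \ref{thm:scomp} shows that this conclusion fails for the design on which \SCOMP\ was first studied. The same authors \cite{cghl21} attained the optimal nonadaptive rate in polynomial time using a spatially coupled design. Our results, like \eqref{eq:abj}, concern Bernoulli designs only.

We borrow several ideas. The first step of \HEAVY\ is essentially the separate decoding rule of \cite{mm,sc18}. Repairing an approximate answer is a familiar strategy, used for instance in \cite{cghl21}. What is new here is a repair that reuses the same Bernoulli tests and loses nothing even inside the critical window. To analyse greedy algorithms we compare them with a run restricted to the true defectives, as Tropp and Gilbert \cite{tg} did for orthogonal matching pursuit.

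\section{Definitions and notations}\label{sec:defs}

Fix $\beta\in(0,1)$, and put $\theta=1-\beta$ and $K=\lceil N^\theta\rceil$. The defective set $\K$ is a uniformly random $K$-subset of $\{1,\dots,N\}$. The design is an independent $T\times N$ matrix $\mathsf X$ of i.i.d.\ Bernoulli$(p)$ entries, with a row for each test and a column for each item. A test is \emph{positive} if it contains a defective, and \emph{negative} otherwise. An algorithm sees $\mathsf X$ and the outcomes $\mathbf y$, and \emph{succeeds} if it outputs $\K$. Limits are as $N\to\infty$, and `whp' means with probability tending to $1$.

\begin{definition}
The \emph{rate} of a design is $\log_2\binom NK/T$. An algorithm $\mathtt A$ \emph{achieves} $R$ if it succeeds whp on some sequence of Bernoulli designs whose rates have lower limit at least $R$. We write $R^*_{\mathtt A}(\beta)$ for the supremum of such $R$.
\end{definition}

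\begin{definition}
The \emph{weight} of an item is the number of tests containing it. An item in no negative test is a \emph{possible defective}. A possible defective outside $\K$ is an \emph{intruder}. A positive test is \emph{unexplained} by a set of items if it contains none of them. A set of possible defectives is \emph{satisfying} if it leaves no positive test unexplained.
\end{definition}

\begin{definition}
A \emph{solo test} of $i\in\K$ is a test whose only defective is $i$. We write $M_i$ for the number of solo tests of $i$, and $M_{\min}=\min_{i\in\K}M_i$. We write $M_0$ for the number of negative tests.
\end{definition}

\section{Algorithms}\label{sec:algs}

\subsection{The \DD, \SCOMP\ and \SSS\ algorithms}

We use two operations on a set $\cA$ of possible defectives.
\begin{itemize}
\item \emph{Pruning} keeps those items that are the only member of $\cA$ in some test.
\item \emph{Greedy completion} repeatedly adds the possible defective that lies in the most currently unexplained tests, until the set is satisfying.
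\end{itemize}
Ties in greedy completion go to the smallest label. The rule for ties is left open in \cite{abj}; our proofs apply to any order of priority chosen independently of $\mathsf X$.

The algorithms of \cite{abj} are then as follows. \DD\ prunes the set of all possible defectives. \SCOMP\ greedily completes the output of \DD. \SSS\ returns a satisfying set of minimum size.

\subsection{Heavy items -- the \HEAVY\ algorithm}

Let $d=Tp$. A typical defective has weight close to $d$. An intruder has avoided every negative test, so its typical weight is only about $d(1-(1-p)^K)$. Weight therefore carries information that \DD\ ignores. The \HEAVY\ algorithm has three steps.
\begin{enumerate}
\item Let $\cH$ be the set of possible defectives of weight at least $d-d^{2/3}$.
\item Greedily complete $\cH$.
\item Prune the completed set, and output the result.
\end{enumerate}
We shall see that step 1 makes $o(K)$ errors, step 2 adds exactly the missing defectives, and step 3 deletes exactly the intruders. The only parameter is $d$, which is known from the design.

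The running time is linear in $N+T$ plus the number of ones in $\mathsf X$, given as incidence lists. This is clear for steps 1 and 3. For step 2, maintain each item's count of unexplained tests, and note that counts only decrease. For $m$ running from the largest weight down to $1$, scan the possible defectives of weight at least $m$ in order of label. Add each one whose count is $m$ when it is reached. An item of weight $w$ is scanned at most $w$ times, and each test becomes explained once. For the designs below, the total time is $O(N\ln N)$ whp.

\section{Bounds on rates}\label{sec:rates}

Define $\beta_1\approx0.5549$ and $\beta_2\approx0.6413$ by
\[
\frac{\beta_1}{1-\beta_1}=-e\ln(1-e^{-1}),\qquad \frac{\beta_2}{1-\beta_2}=e\,h(e^{-1}).
\]
By \eqref{eq:cap}, the upper bound in \eqref{eq:abj} equals $C_{\rm B}(\beta)$ exactly when $\beta\le\beta_2$.

Our first result improves the lower bound in \eqref{eq:abj}.

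\begin{theorem}\label{thm:heavy}
For every $\beta\in(0,1)$,
\begin{equation}\label{eq:heavy}
R^*_{\HEAVY}(\beta)\ge\frac1{\ln2}\max_{\nu>0}\min\Big\{\frac\beta{1-\beta}\,\nu e^{-\nu},\ -\nu\ln(1-e^{-\nu})\Big\}.
\end{equation}
The right-hand side equals $C_{\rm B}(\beta)$ for $\beta\le\beta_1$. It exceeds $1/(e\ln2)$ for all $\beta>1/2$, and equals $\ln2$ for $\beta\ge2\ln2/(1+2\ln2)\approx0.581$.
\end{theorem}

Second, we determine the rate of \SCOMP. The first case below, and achievability in the second, were already known \cite{aldcap,aldopt}.

\begin{theorem}\label{thm:scomp}
With $\beta_3=1/(e\ln^22)\approx0.766$,
\[
R^*_{\SCOMP}(\beta)=\begin{cases}
\dfrac1{e\ln2}\,\dfrac\beta{1-\beta}&\text{for }0<\beta\le1/2,\\[2ex]
\dfrac1{e\ln2}&\text{for }1/2\le\beta\le\beta_3,\\[2ex]
\beta\ln2&\text{for }\beta_3\le\beta<1.
\end{cases}
\]
At any higher rate, the success probability of \SCOMP\ tends to $0$ for every choice of $p=p(N)$.
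\end{theorem}

Table \ref{tab} evaluates these expressions.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\hline
$\beta$&0.50&0.55&0.60&0.80&0.90\\\hline
Earlier fast algorithms \cite{abj,aldopt,sc18}&0.531&0.531&0.531&0.531&0.531\\
\SCOMP\ (Theorem \ref{thm:scomp})&0.531&0.531&0.531&0.555&0.624\\
\HEAVY\ (Theorem \ref{thm:heavy})&0.531&0.649&0.693&0.693&0.693\\
Bernoulli capacity \eqref{eq:cap}&0.531&0.649&0.796&1&1\\\hline
\end{tabular}
\caption{Proved rates for exact recovery with Bernoulli designs.}\label{tab}
\end{table}

Finally, we sharpen optimality in rate to optimality in success probability.

\begin{theorem}\label{thm:window}
Let $\beta<\beta_2$ with $\beta\ne1/2$. Put $L=1$ if $\beta<1/2$, and $L=2$ if $\beta>1/2$. Fix $c\in\mathbb R$, and let
\[
T=eK\big(\ln K+(L-1)\ln\ln K+c+o(1)\big).
\]
\begin{enumerate}
\item For any $p=p(N)$ and any algorithm, even one that knows $K$, we have
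\[\limsup\pr(\suc)\le\exp(-e^{-c}).\]
\item With $p=1/K$, \SSS\ has $\pr(\suc)\to\exp(-e^{-c})$.
\item With $p=1/K$ and $\beta<\beta_1$, \HEAVY\ also has $\pr(\suc)\to\exp(-e^{-c})$.
\end{enumerate}
\end{theorem}

The upper bound in \eqref{eq:abj} comes from requiring one solo test for each defective. When $\beta>1/2$ that is not enough: a single solo test contains intruders, any of which could replace the defective. Collecting a second solo test for every defective costs the extra $eK\ln\ln K$ tests.

\section{Conclusions and further work}

With Bernoulli designs, linear-time detection remains optimal beyond $\beta=1/2$, and for $\beta\ge0.581$ it improves on the rate of \DD\ by about $31\%$. Three problems remain open.
\begin{enumerate}
\item To decide whether any polynomial-time algorithm beats \eqref{eq:heavy} when $\beta>\beta_1$.
\item To find the critical window at $\beta=1/2$ and for $\beta\ge\beta_2$.
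\item To decide whether simply pruning the output of \SCOMP\ achieves \eqref{eq:heavy}.
\end{enumerate}

\appendix

\section{Proofs: bounds on error probability}\label{ap:error}

A sequence of Bernoulli designs has \emph{type} $(\nu,D)$, where $\nu,D\in(0,\infty)$, if $Kp\to\nu$ and $d/\ln N\to D$. Throughout this appendix the designs have such a type, possibly along a subsequence of values of $N$. In particular $T=\Theta(K\ln N)$ and $p=N^{-\theta+o(1)}$. Write
\[
b=e^{-\nu},\qquad \ell=-\ln(1-b),\qquad \lambda=Tp(1-p)^{K-1}=(Db+o(1))\ln N.
\]
Each $M_i$, $i\in\K$, is binomial with mean $\lambda$. Except where we use the posterior distribution of $\K$, we regard $\K$ as fixed.

\subsection{The defective columns}

For $\cS\subseteq\K$, let $U(\cS)$ be the set of positive tests unexplained by $\K\setminus\cS$. Let $I(\cS)$ be the number of pairs $(i,t)$ such that $i\in\cS$, $t\in U(\cS)$, and test $t$ contains $i$.

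\begin{lemma}\label{lem:typical}
There is a deterministic sequence $\xi\to0$ such that the following hold whp.
\begin{enumerate}
\item For every $\cS\subseteq\K$, writing $s=|\cS|/K$ and $a=e^{-\nu(1-s)}$,
\[
\big||U(\cS)|-T(a-b)\big|\le\xi T,\qquad I(\cS)\ge T(\nu sa-\xi).
\]
\item At most $\xi K$ defectives have weight differing from $d$ by $d^{2/3}$ or more.
\item Every defective has weight at most $\ln^2N$.
\end{enumerate}
The last bound also holds whp for all non-defectives.
\end{lemma}

\begin{proof}
A test belongs to $U(\cS)$ with probability $(1-p)^{K-|\cS|}-(1-p)^K=a-b+o(1)$. Its contribution to $I(\cS)$ has mean $|\cS|p(1-p)^{K-|\cS|}=\nu sa+o(1)$ and second moment at most $Kp+(Kp)^2$. These estimates are uniform in $\cS$, and the tests are independent. Apply \eqref{eq:lower} with $u=(\ln N)^{-1/4}$ to $|U(\cS)|$, to $T-|U(\cS)|$ and to $I(\cS)$. Each failure probability is $\exp(-\Omega(K\sqrt{\ln N}))$, so a union bound over the $2^K$ sets gives part 1.

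By Chebyshev's inequality, a given weight differs from $d$ by $d^{2/3}$ or more with probability at most $d^{-1/3}$. Markov's inequality then gives part 2. By \eqref{eq:tails}, a given weight exceeds $\ln^2N$ with probability $N^{-\omega(1)}$, which gives the remaining claims.
\end{proof}

Call the defective columns \emph{typical} if parts 1--3 hold. Whenever we condition on typical columns, the $o(1)$ terms are uniform over their choice. Taking $\cS=\K$ shows that typical columns have
\begin{equation}\label{eq:m0}
M_0=T(b+o(1)),\qquad (1-p)^{M_0}=N^{-Db+o(1)}.
\end{equation}

\begin{lemma}\label{lem:poor}
For every $\eta>0$ there is an $\varepsilon>0$ such that, for large $N$, the expected number of defectives with $M_i\le\varepsilon\ln N$ is at most $N^{\theta-Db+\eta}$.
\end{lemma}

\begin{proof}
For $\varepsilon<Db$, \eqref{eq:tails} gives $\pr(M_i\le\varepsilon\ln N)\le N^{-Db+\varepsilon\ln(eDb/\varepsilon)+o(1)}$. Take $\varepsilon$ small enough that $\varepsilon\ln(eDb/\varepsilon)<\eta$.
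\end{proof}

\begin{lemma}\label{lem:coupon}
Fix an integer $L\ge1$, and put $c_N=\lambda-\ln K-(L-1)\ln\ln K$. Then
\[
\pr(M_{\min}\ge L)=\exp\big(-e^{-c_N}/(L-1)!\big)+o(1).
\]
\end{lemma}

\begin{proof}
The total number of solo tests is binomial with mean $K\lambda$ and variance $O(K\ln N)$, so whp it is $K(\lambda+o(1))$. Given which tests are solo, their defectives are independent and uniform on $\K$. Now apply Theorem \ref{thm:er}.
\end{proof}

\subsection{The non-defective columns}

Fix typical defective columns and a set $V$ of positive tests. The probability that an independent Bernoulli column avoids all negative tests and lies in at least $m$ tests of $V$ is
\[
\pi(V,m)=(1-p)^{M_0}\,\pr\big(\Bin(|V|,p)\ge m\big).
\]

\begin{lemma}\label{lem:column}
\mbox{}
\begin{enumerate}
\item For $m>0$, we have $\pi(V,m)\le(1-p)^{M_0}(ep|V|/m)^m$.
\item If $p|V|\le d(a-b+o(1))$ and $m\ge d(a-o(1))$ for some $a\in[b,1]$, then $\pi(V,m)\le N^{-D\ell+o(1)}$, uniformly in $a$.
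\item If $p|V|=d(1-b+o(1))$ and $m=d(1+o(1))$ is an integer, then $\pi(V,m)\ge N^{-D\ell-o(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 follows from \eqref{eq:tails}. For part 2, use Markov's inequality and \eqref{eq:pgf} with $z=e^\ell=1/(1-b)$:
\[
\ln\pi(V,m)\le-pM_0+\frac b{1-b}\,p|V|-\ell m
\le-d\Big(a\ell+(1-a)\frac b{1-b}-o(1)\Big).
\]
Since $b/(1-b)=e^\ell-1\ge\ell$, this is at most $-d(\ell-o(1))$.

For part 3, put $\mu=p|V|$. By Stirling's formula,
\[
\pr\big(\Bin(|V|,p)=m\big)\ge\frac{((|V|-m)p)^m}{m!}(1-p)^{|V|}
=\exp\Big(m\ln\frac\mu m+m-\mu+o(d)\Big).
\]
The exponent is $d(b-\ell+o(1))$. Multiplying by $(1-p)^{M_0}$ and using \eqref{eq:m0} gives the claim.
\end{proof}

\begin{lemma}\label{lem:empty}
If $Db<\beta$, then whp \DD\ outputs the empty set.
\end{lemma}

\begin{proof}
Condition on typical defective columns. The number $G$ of intruders is binomial with mean $N^{1-Db+o(1)}$, so whp $Gp\ge N^{\beta-Db-o(1)}$. Given the set of intruders, their entries in positive tests are still independent Bernoulli$(p)$. The probability that some positive test has no intruder is therefore at most $Te^{-Gp}=o(1)$. Otherwise every positive test contains at least two possible defectives.
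\end{proof}

\subsection{A bound for all algorithms}

The case $L=1$ of the next lemma is essentially the converse argument of \cite{aldcap}.

\begin{lemma}\label{lem:swap}
Let $L\ge1$ be an integer with $Db+(L-1)\theta<1$. Then every algorithm has
\[
\pr(\suc)\le\pr(M_{\min}\ge L)+o(1).
\]
\end{lemma}

\begin{proof}
Let $Z$ be the number of satisfying sets of size $K$. Given $(\mathsf X,\mathbf y)$, the set $\K$ is uniform among them, so $\pr(\suc,\,Z\ge\ln N)\le1/\ln N$. It remains to show that $\pr(M_{\min}<L,\,Z<\ln N)\to0$.

Condition on $\K$ and on typical defective columns with $M_i\le L-1$ for some $i\in\K$. If an intruder $j$ lies in all solo tests of $i$, then $(\K\setminus\{i\})\cup\{j\}$ is satisfying. The number of such $j$ is binomial with mean
\[
(N-K)(1-p)^{M_0}p^{M_i}\ge N^{1-Db-(L-1)\theta-o(1)}.
\]
This is a positive power of $N$, so whp the number exceeds $\ln N$.
\end{proof}

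\subsection{Greedy completion}

The \emph{oracle run} from a set $\cA$ of possible defectives is greedy completion in which only defectives may be added. It depends only on $\cA$ and the columns of $\K\cup\cA$.

Call $m\ge1$ a \emph{level} if, at some moment of the oracle run, the largest number of unexplained tests containing any one defective is $m$. At the first such moment, let $V_m$ be the set of unexplained tests, and let $\cS_m\ne\emptyset$ be the set of defectives not yet in the current set. Typical columns give at most $\ln^2N$ levels. We can therefore take a union bound over levels, which is much cheaper than one over all steps.

\begin{lemma}\label{lem:oracle}
Greedy completion of $\cA$ agrees with the oracle run until it first adds an intruder. If it does add one, then for some level $m$ an intruder outside $\cA$ lies in at least $m$ tests of $V_m$.
\end{lemma}

\begin{proof}
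A defective that is preferred to all other possible defectives is also preferred to all other defectives. This gives the first claim by induction. Suppose that $j$ is the first intruder added, and let $m$ be the largest count of unexplained tests among defectives just before that step. Every unexplained test contains a defective, so $m\ge1$ and $m$ is a level. The item $j$ lies in at least $m$ unexplained tests. These all belong to $V_m$, because the unexplained set only shrinks.
\end{proof}

\subsection{\HEAVY: lower bound}

\begin{theorem}\label{thm:heavyerr}
Suppose that $D\ell>\beta$ and $Db\ge\theta$. Let $L\ge1$ be an integer with $Db+L\theta>1$. Then
\[
\pr(\HEAVY\text{ fails},\ M_{\min}\ge L)\to0.
\]
\end{theorem}

\begin{proof}
Put $\gamma=(D\ell-\beta)/2$. Choose $\eta>0$ with
\begin{equation}\label{eq:eta}
2\eta<\gamma,\qquad 2L\eta<Db+L\theta-1,
\end{equation}
and take $\varepsilon$ from Lemma \ref{lem:poor}. Call a defective \emph{poor} if $M_i\le\varepsilon\ln N$. Since $Db\ge\theta$, whp at most $N^{2\eta}$ defectives are poor. Condition on typical defective columns that have this property and satisfy $M_{\min}\ge L$.

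\emph{The heavy intruders cover few tests.} Let $\cJ=\cH\setminus\K$. By part 2 of Lemma \ref{lem:column} with $a=1$, each non-defective belongs to $\cJ$ with probability at most $N^{-D\ell+o(1)}$. Hence $\E|\cJ|\le N^{\theta-2\gamma+o(1)}$. Write $w_j$ for the weight of $j$, and $T_+=|U(\K)|=N^{\theta+o(1)}$ for the number of positive tests. All weights are at most $\ln^2N$ whp, so Markov's inequality shows that whp
\[
\rho:=\sum_{j\in\cJ}\frac{w_j}{T_+}\le N^{-\gamma}.
\]

Condition also on $\cJ$ and its weights, with $\rho\le N^{-\gamma}$. The columns in $\cJ$ are now independent uniform subsets of the positive tests, of the given sizes. Item $j$ lies in $k$ specified tests with probability at most $(w_j/T_+)^k$. Summing over all ways to assign $r$ given tests to members of $\cJ$, we obtain
\begin{equation}\label{eq:cover}
\pr(\text{each of $r$ given distinct tests contains a member of }\cJ)\le\rho^r.
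\end{equation}

\emph{Every defective keeps enough solo tests.} Call a solo test \emph{clean} if it contains no member of $\cJ$. By \eqref{eq:cover} with $r=1$, the probability that some poor defective has a solo test that is not clean is at most $N^{2\eta-\gamma}\varepsilon\ln N=o(1)$. With $r=\lceil1/\gamma\rceil$, the probability that some defective has $r$ solo tests that are not clean is at most $K(\ln N)^{2r}N^{-1}=o(1)$. Thus whp
\begin{equation}\label{eq:clean}
\begin{gathered}
\text{every defective has at least $L$ clean solo tests, and}\\
\text{every defective that is not poor has at least $\tfrac\varepsilon2\ln N$.}
\end{gathered}
\end{equation}

\emph{Greedy completion adds no intruder.} Condition further on the columns of $\cJ$, assuming \eqref{eq:clean}. This determines the oracle run from $\cH$. Each remaining non-defective column is a Bernoulli column conditioned on its item not belonging to $\cH$. That event has probability at least $1/2$ for large $N$. By Lemma \ref{lem:oracle}, the probability of adding an intruder is at most
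\begin{equation}\label{eq:union}
2N\sum_{\text{levels }m}\pi(V_m,m).
\end{equation}

Consider first a level $m\ge\frac\varepsilon2\ln N$. We have $V_m\subseteq U(\K\setminus\cH)$ and $|\K\setminus\cH|\le\xi K$, so $p|V_m|=o(\ln N)$ by Lemma \ref{lem:typical}. Part 1 of Lemma \ref{lem:column} then gives $\pi(V_m,m)=N^{-\omega(1)}$.

Now consider a level $m<\frac\varepsilon2\ln N$. All clean solo tests of a member of $\cS_m$ lie in $V_m$, so that member has at most $m$ of them. By \eqref{eq:clean}, it follows that $m\ge L$ and that every member of $\cS_m$ is poor. Each test in $V_m$ contains a member of $\cS_m$, so $|V_m|\le mN^{2\eta}$. Hence
\[
\pi(V_m,m)\le\pi(V_m,L)\le N^{-Db+L(2\eta-\theta)+o(1)}.
\]
There are at most $\ln^2N$ levels, so \eqref{eq:union} tends to $0$ by \eqref{eq:eta}.

\emph{Pruning gives $\K$.} If no intruder is added, the completed set is $\K\cup\cJ$, because each defective is needed to explain its clean solo tests. Those same tests keep each defective during pruning. Every test containing a member of $\cJ$ is positive, and so also contains a defective. Pruning therefore removes all of $\cJ$.
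\end{proof}

\subsection{\SCOMP: lower and upper bounds}

\begin{theorem}\label{thm:scomperr}
Suppose that $Db<\beta$.
\begin{enumerate}
\item If $Db>\theta$ and $D\ell>1$, then \SCOMP\ succeeds whp.
\item If $D\ell<1$, then \SCOMP\ fails whp.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:empty}, it suffices to prove both statements for greedy completion of the empty set. Condition on typical defective columns. This determines the oracle run, and leaves the other columns independent and Bernoulli.

For part 1, Lemma \ref{lem:poor} with $\eta<Db-\theta$ lets us assume that $M_{\min}>\varepsilon\ln N$. Choose $\delta>0$ with $eD\nu\delta/\varepsilon<e^{-2/\varepsilon}$. At a level $m$ we have $V_m=U(\cS_m)$. Also $m>\varepsilon\ln N$, since the solo tests of members of $\cS_m$ are unexplained. Put $s=|\cS_m|/K$ and $a=e^{-\nu(1-s)}$.

Suppose that $s\ge\delta$. The largest count in $\cS_m$ is at least the average count, so Lemma \ref{lem:typical} gives
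\[
m\ge\frac{I(\cS_m)}{|\cS_m|}\ge\frac TK\Big(\nu a-\frac\xi\delta\Big)=d(a-o(1)),\qquad p|V_m|\le d(a-b+\xi).
\]
Part 2 of Lemma \ref{lem:column} gives $\pi(V_m,m)\le N^{-D\ell+o(1)}$.

Suppose instead that $s<\delta$. Then $a-b\le\nu\delta$, so $p|V_m|\le(D\nu\delta+o(1))\ln N$. For large $N$, part 1 of that lemma gives $\pi(V_m,m)\le e^{-2m/\varepsilon}\le N^{-2}$.

By Lemma \ref{lem:oracle}, an intruder is added with probability at most
\[
N\ln^2N\,\big(N^{-D\ell+o(1)}+N^{-2}\big)=o(1).
\]
Otherwise the output is a satisfying subset of $\K$. It equals $\K$, because every defective has a solo test.

For part 2, put $m=\lceil d+d^{2/3}\rceil$. Stop the oracle run as soon as no defective lies in $m$ or more unexplained tests, and let $V$ be the unexplained set at that moment. Every item added so far has weight at least $m$, so there are at most $\xi K$ of them. Lemma \ref{lem:typical} gives $p|V|=d(1-b+o(1))$.

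By part 3 of Lemma \ref{lem:column}, the number of intruders lying in at least $m$ tests of $V$ is binomial with mean at least $N^{1-D\ell-o(1)}$. Whp there is at least one. Greedy completion has then either added an intruder already, or reaches this same moment and prefers an intruder to every defective. Items are never removed, so it fails.
\end{proof}

\subsection{\SSS: lower bound}

The reduction to sets of equal size below is taken from \cite{abj}, and the calculation for large exchanges parallels \cite{sc16}. For small exchanges we keep track of the individual $M_i$, which makes the bound sharp in the critical window.

\begin{theorem}\label{thm:ssserr}
Let $p=1/K$, $D=e\theta$ and $\beta<\beta_2$. Let $L\in\{1,2\}$ satisfy $\beta<L\theta$. Then
\[
\pr(\SSS\text{ fails},\ M_{\min}\ge L)\to0.
\]
\end{theorem}

\begin{proof}
Here $\nu=1$ and $Db=\theta$. Put $\delta=(L\theta-\beta)/2\in(0,1)$ and $\Phi(z)=\sum_{i\in\K}z^{M_i}$. By \eqref{eq:pgf},
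\[
\E\Phi(\delta)\le Ke^{-(1-\delta)\lambda}=N^{\delta\theta+o(1)},
\]
so whp $\Phi(\delta)\le N^\delta$. Condition on typical defective columns that have this property and satisfy $M_{\min}\ge L$.

If \SSS\ fails, some set $(\K\setminus\cS)\cup\cB\ne\K$ is satisfying, where $\cS\subseteq\K$, $\cB\cap\K=\emptyset$ and $|\cB|\le|\cS|$. The set $\cB$ is nonempty, since $M_{\min}\ge1$. Putting defectives back keeps the set satisfying, so we may assume that $|\cS|=|\cB|=r\ge1$. A given such pair yields a satisfying set with probability
\begin{equation}\label{eq:pair}
(1-p)^{rM_0}\big(1-(1-p)^r\big)^{|U(\cS)|}.
\end{equation}
We sum this over all pairs, writing $s=r/K$.

Suppose first that $s\le\delta$. We have $1-(1-p)^r\le s$ and $|U(\cS)|\ge\sum_{i\in\cS}M_i$. The sum of \eqref{eq:pair} over pairs of size $r$ is therefore at most
\[
\frac{\big(N(1-p)^{M_0}\big)^r}{r!}\,\frac{\Phi(s)^r}{r!}
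\le\Big(\frac{e^2N^{\beta+o(1)}\Phi(s)}{r^2}\Big)^r.
\]
Since every $M_i\ge L$, we have $\Phi(s)\le(s/\delta)^L\Phi(\delta)$. As $L\le2$, the last bracket is at most $N^{\beta-L\theta+\delta+o(1)}=N^{-\delta+o(1)}$. The sum over these $r$ tends to $0$.

Now suppose that $s>\delta$. By Lemma \ref{lem:typical}, \eqref{eq:pair} equals $\exp(-T(g(s)+o(1)))$ uniformly, where
\[
g(s)=\frac se-(e^{s-1}-e^{-1})\ln(1-e^{-s})
=\frac1e\Big(s+1-\sum_{n\ge1}\frac{e^{-ns}}{n(n+1)}\Big).
\]
The series shows that $g$ is concave with $g(0)=0$. Hence $g(s)\ge sg(1)=sh(e^{-1})$. There are at most $2^K(eN/(\delta K))^r$ pairs of size $r$, and $T=(e\theta+o(1))K\ln N$. These pairs therefore contribute at most
\[
\exp\Big(K\ln N\big[s\big(\beta-e\theta h(e^{-1})\big)+o(1)\big]\Big).
\]
Since $\beta<\beta_2$ and $s>\delta$, this is $\exp(-\Omega(K\ln N))$. Summing over at most $K$ values of $r$ completes the proof.
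\end{proof}

\section{Proofs: bounds on achievable rates}\label{ap:rates}

\subsection{A lemma for rate calculations}

Since $\ln\binom NK=(\beta+o(1))K\ln N$, designs of type $(\nu,D)$ have limiting rate
\begin{equation}\label{eq:rate}
\frac{\beta\nu}{D\ln2}.
\end{equation}
We use two standard maxima. First, $\nu b=\nu e^{-\nu}\le1/e$, with equality at $\nu=1$. Second, $\nu\ell=\ln b\,\ln(1-b)\le\ln^22$, with equality at $\nu=\ln2$. The next lemma extends our upper bounds to arbitrary $p$.

\begin{lemma}\label{lem:type}
Suppose that $T=O(K\ln N)$, and that along a subsequence some algorithm has success probability bounded away from $0$. Then the designs have a type along a further subsequence.
\end{lemma}

\begin{proof}
As $\mathsf X$ is independent of $\K$, the mutual information between $\K$ and $(\mathsf X,\mathbf y)$ is at most the entropy of $\mathbf y$. That entropy is at most $Th((1-p)^K)$. Fano's inequality gives
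\[
\pr(\suc)\ln\binom NK\le\ln2+Th\big((1-p)^K\big).
\]
Thus $T=\Theta(K\ln N)$, and $(1-p)^K$ is bounded away from $0$ and $1$. It follows that $Kp$ and $Tp/\ln N$ stay in a compact subset of $(0,\infty)$.
\end{proof}

\subsection{\HEAVY}

\begin{proof}[Proof of Theorem \ref{thm:heavy}]
Fix $\nu>0$ and $D>\max\{\theta/b,\beta/\ell\}$, and take designs of type $(\nu,D)$. With $L=\lceil1/\theta\rceil$, Lemma \ref{lem:coupon} gives $M_{\min}\ge L$ whp. Hence \HEAVY\ succeeds whp by Theorem \ref{thm:heavyerr}. Letting $D$ decrease to its lower bound in \eqref{eq:rate} proves \eqref{eq:heavy}.

At $\nu=1$, the two terms in the minimum are $\beta/(e\theta)$ and $-\ln(1-e^{-1})$. Both exceed $1/e$ when $\beta>1/2$. When $\beta\le\beta_1$ the first is the smaller, and it is maximised at $\nu=1$, so the bound equals $\beta/(\theta e\ln2)=C_{\rm B}(\beta)$. At $\nu=\ln2$ the second term takes its maximum value $\ln^22$, and the first is at least this large when $\beta/\theta\ge2\ln2$.
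\end{proof}

\subsection{\SCOMP}

\begin{proof}[Proof of Theorem \ref{thm:scomp}]
If \DD\ outputs $\K$, then so does \SCOMP\ \cite{aldopt}. Thus \eqref{eq:abj} gives achievability for $\beta\le\beta_3$. For $\beta>\beta_3$, take $\nu=\ln2$ and $D$ slightly above $1/\ln2$. Then $D\ell>1$, while $Db$ is close to $1/(2\ln2)\approx0.721$ and so lies strictly between $\theta$ and $\beta$. Part 1 of Theorem \ref{thm:scomperr} applies, and the rate \eqref{eq:rate} can be made arbitrarily close to $\beta\ln2$.

Conversely, suppose that the rates have lower limit at least $R>0$, and that the success probability does not tend to $0$. By Lemma \ref{lem:type}, we may pass to a subsequence of type $(\nu,D)$ on which it stays bounded away from $0$. If $Db<\theta$, then Lemmas \ref{lem:coupon} and \ref{lem:swap} with $L=1$ give a contradiction. Hence $Db\ge\theta$, and
\[
R\le\frac{\beta\nu b}{\theta\ln2}\le\frac1{e\ln2}\,\frac\beta{1-\beta}.
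\]
By part 2 of Theorem \ref{thm:scomperr}, we must also have $Db\ge\beta$ or $D\ell\ge1$. Hence
\[
R\le\max\Big\{\frac{\nu b}{\ln2},\frac{\beta\nu\ell}{\ln2}\Big\}\le\max\Big\{\frac1{e\ln2},\ \beta\ln2\Big\}.
\]
The first bound proves the converse for $\beta\le1/2$, and the second proves it for $\beta\ge1/2$.
\end{proof}

\subsection{The critical window}

\begin{proof}[Proof of Theorem \ref{thm:window}]
Since $\beta_2<2/3$, the choice of $L$ gives
\begin{equation}\label{eq:L}
L\theta<1<(L+1)\theta.
\end{equation}
For $p=1/K$ the designs have type $(1,e\theta)$, so $Db=\theta$. Moreover $(1-1/K)^{K-1}=e^{-1}(1+O(1/K))$, so
\begin{equation}\label{eq:lambda}
\lambda=\ln K+(L-1)\ln\ln K+c+o(1).
\end{equation}
As $(L-1)!=1$, Lemma \ref{lem:coupon} gives $\pr(M_{\min}\ge L)\to\exp(-e^{-c})$.

Suppose that part 1 is false. By Lemma \ref{lem:type}, there is a subsequence of some type $(\nu,D)$ on which the success probability exceeds $\exp(-e^{-c})$ by a fixed amount. The function $p(1-p)^{K-1}$ is maximised at $p=1/K$, so $\lambda$ is at most the right-hand side of \eqref{eq:lambda}. In particular $Db\le\theta$, and Lemma \ref{lem:swap} applies by \eqref{eq:L}. Together with Lemma \ref{lem:coupon}, it gives $\pr(\suc)\le\exp(-e^{-c})+o(1)$, a contradiction.

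For parts 2 and 3, it now suffices to show that with $p=1/K$ the probability of failing while $M_{\min}\ge L$ tends to $0$. By \eqref{eq:L} we have $\beta<L\theta$, so Theorem \ref{thm:ssserr} proves this for \SSS. If $\beta<\beta_1$, then $D\ell=-e\theta\ln(1-e^{-1})>\beta$. Also $Db=\theta$ and $Db+L\theta>1$, so Theorem \ref{thm:heavyerr} proves it for \HEAVY.
\end{proof}

\section{Proofs: background probability facts}\label{ap:facts}

\begin{lemma}
Let $B$ be binomial with mean $\mu>0$. For $z>0$,
\begin{equation}\label{eq:pgf}
\E z^B\le e^{(z-1)\mu}.
\end{equation}
Moreover,
\begin{equation}\label{eq:tails}
\pr(B\ge m)\le\Big(\frac{e\mu}m\Big)^m\quad(m>0),\qquad
\pr(B\le m)\le e^{-\mu}\Big(\frac{e\mu}m\Big)^m\quad(0<m\le\mu).
\end{equation}
If $Z_1,\dots,Z_T$ are i.i.d.\ and nonnegative with $\E Z_1^2\le v$, then for $u>0$,
\begin{equation}\label{eq:lower}
\pr\Big(\sum_{t=1}^TZ_t\le T(\E Z_1-u)\Big)\le e^{-Tu^2/(2v)}.
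\end{equation}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:pgf} follows from $1+x\le e^x$. Markov's inequality with $z=m/\mu$ then gives \eqref{eq:tails}, the first bound being trivial when $m\le\mu$. For \eqref{eq:lower}, the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives $\E e^{-tZ_1}\le\exp(-t\E Z_1+t^2v/2)$ for $t>0$. Apply Markov's inequality with $t=u/v$.
\end{proof}

\begin{theorem}[Erd\H os and R\'enyi \cite{er}]\label{thm:er}
Fix $L\ge1$. Let $\tau$ be the number of independent uniform draws from $K$ coupons needed to see every coupon at least $L$ times. As $K\to\infty$,
\[
\pr\big(\tau\le K(\ln K+(L-1)\ln\ln K+c)\big)\to\exp\big(-e^{-c}/(L-1)!\big).
\]
\end{theorem}

The convergence is uniform in $c\in\mathbb R$, because the limit is a continuous distribution function.

\end{document}
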